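# EXCHANGEABLE BOOTSTRAPS AND THE SCALING GROUP OF AN EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

The converse bootstrap theorem of Giné and Zinn (1990), and the exchangeable version conjectured by Wellner (2001), assume that the bootstrap process has a Gaussian limit. We assume no limit, and ask when the bootstrap is consistent uniformly over Lipschitz statistics chosen in advance. The function class is countable with an integrable envelope, and the empirical process is normalized by its expected norm. The weights are exchangeable with a bounded moment of order greater than two, and their standardized empirical distribution tends to a non-random law other than the Rademacher law. We prove that consistency holds if and only if single observations are negligible and the process is asymptotically invariant under rescaling by the closed multiplicative group generated by the nonzero support of that law. The same condition characterizes correct asymptotic size of randomized bootstrap tests. Every closed group not contained in $\{-1,1\}$ is the exact invariance group of some uniformly bounded, pregaussian, non-Donsker class. Thus the Donsker property is not necessary for consistency in this sense, and different exchangeable bootstraps work for different classes.

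AMS subject classifications: Primary: 60F17, 62G09; secondary: 60B12, 60E15.

Keywords and phrases: bootstrap, converse, Donsker class, empirical process, exchangeable weights, multiplier inequalities, smoothing transform.

## 1 Introduction

Giné and Zinn (1990) proved that Efron's bootstrap empirical process converges in probability to a tight Gaussian limit exactly when the indexing class is Donsker. Praestgaard and Wellner (1993) carried the sufficiency over to exchangeable weights. Wellner (2001) conjectured the necessity, and proposed an approach through a lower multiplier inequality and the Hoffmann-Jørgensen inequality. These results suggest that the bootstrap works only for Donsker classes, and that the choice of weights is immaterial to first order.

Both suggestions depend on prescribing the limit. A statistician needs the bootstrap law of a given statistic to be close to its sampling law, whether or not either converges. For a real mean, Efron's bootstrap still requires asymptotic normality; see Giné and Zinn (1989), Hall (1990) and, for the formulation without a limit, Mammen (1992). In other settings a bootstrap can work without a limit theorem; see Radulović (1998), Chernozhukov, Chetverikov and Kato (2013), and Deng and Zhang (2020).

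Here we give a necessary and sufficient condition, for a fixed countable class with an integrable envelope. Multiplying the observations by $\gamma$ and the sample size by $\gamma^{-2}$ preserves the covariance of their centered sum. The numbers $\gamma$ for which this also preserves its law, asymptotically and on the scale of its expected norm, form a closed group. We call it the *scaling group*. We consider exchangeable weights with a bounded moment of order greater than two and a non-random, non-Rademacher limit law. Such a bootstrap is consistent, uniformly over Lipschitz statistics, if and only if single observations are negligible and the nonzero support of the standardized limit law lies in the scaling group.

For Efron's bootstrap, the group condition says that the law of the empirical process is asymptotically symmetric and varies slowly with the sample size. If Efron's bootstrap is consistent, then so are all the bootstraps just described. The reverse implication can fail. For example, there is a class for which subsampling one fifth of the data is consistent, while subsampling one tenth and Efron's bootstrap are not.

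Section 2 contains the inequalities we need. Section 3 characterizes agreement of the unconditional laws. Section 4 treats conditional laws and tests, including the exceptional case of random signs. Section 5 shows that every closed group not contained in $\{-1,1\}$ occurs, and applies the criterion to the Kantorovich distance.

Our statistics may change with $n$ but may not be selected from the data. We do not study fluctuations smaller than the expected norm. Our assumptions on the tails and convergence of the weights are stronger than those of Wellner (2001), and we do not take up his conjectures in their stated form.

In finite dimensions, agreement of the unconditional laws leads to the fixed point equation of a smoothing transform. Size-biasing, stopping lines and the group generated by the weights come from that theory; see Durrett and Liggett (1983), Alsmeyer, Biggins and Meiners (2012), and Iksanov and Meiners (2015). In our setting there need not be even a subsequential limit, and multiplier inequalities take the place of characteristic functions. For the distinction between consistency and correct size, see Cavaliere and Georgiev (2020). For other formulations of consistency, see Bücher and Kojadinovic (2019), Palm and Nagler (2025), and Kojevnikov (2026).

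## 2 Multiplier inequalities: the natural scale

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and let $\mathcal F\subset L_1(P)$ be countable. Write $\|\cdot\|$ for the norm of $\ell^\infty(\mathcal F)$, and give this space the $\sigma$-field generated by the coordinates. Put $Z_i=\delta_{X_i}-P$. We assume throughout that $0<E\|Z_1\|<\infty$. For real $t\ge0$ set
$$S_t=\sum_{i\le t}Z_i,\qquad a_t=E\|S_t\|,\qquad Y_n=S_n/a_n .$$
The sequence $a_n$ is nondecreasing and subadditive. Symmetrization applied to one nondegenerate coordinate shows that $\inf_n a_n/\sqrt n>0$. For a Donsker class, $a_n\asymp\sqrt n$.

Fix a family $\mathcal T$ of measurable 1-Lipschitz maps $\phi:\ell^\infty(\mathcal F)\to\mathbb R$. We require that $\mathcal T$ contain the norm, and that with $\phi$ it contain $x\mapsto\phi(\gamma x+y)/|\gamma|$ for all $\gamma\ne0$ and $y\in\ell^\infty(\mathcal F)$. The main example is the *full family* of all such maps. The convex ones also qualify, as do the distances $x\mapsto\|x-y\|$.

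Let $BL_1(\mathbb R)$ be the set of 1-Lipschitz maps $\mathbb R\to[0,1]$, and define
$$\mathcal H=\{g\circ\phi: g\in BL_1(\mathbb R),\ \phi\in\mathcal T\},\qquad d(U,U')=\sup_{h\in\mathcal H}|Eh(U)-Eh(U')| .$$
We write $U_n\approx U_n'$ when $d(U_n,U_n')\to0$. Clearly $d(U,U')\le E\|U-U'\|$. Moreover, when the terms in each sum are independent,
$$d(U+V,U'+V')\le d(U,U')+d(V,V'),\qquad d(\gamma U,\gamma U')\le(|\gamma|\vee1)\,d(U,U'). \tag{1}$$

We recall three facts about a sum $V=\sum_{i\le n}V_i$ of independent, symmetric, integrable processes; see Ledoux and Talagrand (1991), Proposition 2.3, Theorem 4.4 and Proposition 6.8.

- *Lévy's inequalities.* Both $P(\max_i\|V_i\|>x)$ and $P(\max_k\|\sum_{i\le k}V_i\|>x)$ are at most $2P(\|V\|>x)$.
- *Contraction.* If $|c_i|\le1$, then $P(\|\sum c_iV_i\|>x)\le2P(\|V\|>x)$ and $E\|\sum c_iV_i\|\le E\|V\|$.
- *Hoffmann-Jørgensen's inequality.* If $P(\|V\|>x)\le1/24$, then $E\|V\|\le6x+6E\max_i\|V_i\|$.

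Fix $q>2$. An *array* $u$ is a sequence of random vectors $u_n\in\mathbb R^{Tn}$, for some fixed integer $T$, which are independent of the data and satisfy
$$\sup_n\frac1nE\sum_i|u_{ni}|^q<\infty,\qquad \frac1n\sum_i\delta_{u_{ni}}\to\rho\quad\text{weakly in probability}.$$
Here $\rho$ is a non-random measure, called the *profile* of $u$. Put $Y_n(u)=a_n^{-1}\sum_iu_{ni}Z_i$.

The first lemma plays the role of the lower bound in Wellner (2001), Lemma 2.2. It needs information only about distributions. Constants $C$ may change from line to line, but never depend on $n$ or on the levels $K$ and $M$ used below.

**Lemma 2.1** *(Lower multiplier bound). Suppose there is $\theta\in(0,1]$ such that, for every $K\ge1$, some array $u$ with $Y_n(u)\approx Y_n$ has a profile satisfying $\rho\{|v|>K\}>\theta K^{-2}$. Then, for some constant $C$,*
$$\limsup_{n\to\infty}a_{tn}/a_n\le C\sqrt t\qquad\text{for all }0<t\le1 . \tag{2}$$

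**Proof** Let $\tilde Z_i=Z_i-Z_i'$, where $(Z_i')$ is an independent copy of $(Z_i)$, and let $\tilde S_m$ be the partial sums. Fix $K$ and put $m=\lceil\theta n/K^2\rceil$. With probability tending to one, at least $m$ entries of $u_n$ exceed $K$ in absolute value. Condition on $u_n$, and use contraction with $c_i=K/u_{ni}$ for $m$ such entries and $c_i=0$ for the others. This gives
$$P(K\|\tilde S_m\|>200a_n)\le4P(\|Y_n(u)\|>100)+o(1)\le\tfrac1{25}+o(1). \tag{3}$$
The last step holds because $(\|\cdot\|/100)\wedge1$ belongs to $\mathcal H$ and $E\|Y_n\|=1$.

Put $r_n(y)=nP(\|\tilde Z_1\|>ya_n)$. By (3) and Lévy's inequality, $r_n(200/K)\le K^2/\theta$ for large $n$. Hence $\limsup_nr_n(y)\le Cy^{-2}$ for $0<y\le200$. Taking $K=1$ also shows that, for large $n$ and all $y\ge200$,
$$r_n(y)\le C(1-e^{-r_n(y)})\le CP\big(\max_{i\le n}\|\tilde Z_i\|>ya_n\big)\le2CP(\|\tilde S_n\|>ya_n).$$
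Therefore $\limsup_n\int_{200}^\infty r_n(y)\,dy\le C$, and
$$\limsup_n\frac{E\max_{i\le m}\|\tilde Z_i\|}{a_n}\le\frac1K+\frac{\theta}{K^2}\limsup_n\int_{1/K}^\infty r_n(y)\,dy\le\frac CK .$$
Hoffmann-Jørgensen's inequality and (3) now give $\limsup_nE\|\tilde S_m\|/a_n\le C/K$. Finally, $a_{n/K^2}\le\lceil1/\theta\rceil a_m\le\lceil1/\theta\rceil E\|\tilde S_m\|$. ∎

The upper bound is of a familiar kind; compare Han and Wellner (2019).

**Lemma 2.2** *(Upper multiplier bound). For $u\in\mathbb R^n$ we have $E\|\sum_{i\le n}u_iZ_i\|\le2a_n\max_i|u_i|$. If (2) holds, then for each $p>2$ there is $C_p$ such that, for all $n$ and $u\in\mathbb R^n$,*
$$E\Big\|\sum_{i\le n}u_iZ_i\Big\|\le C_p\,a_n\Big(\frac1n\sum_{i\le n}|u_i|^p\Big)^{1/p}. \tag{4}$$

**Proof** Write the positive and negative parts of $u_i$ as integrals of indicators. This bounds the left side by $2\int_0^\infty a_{N(x)}\,dx$, where $N(x)=\#\{i:|u_i|>x\}$, and proves the first assertion.

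Choose $\beta\in(1/p,1/2)$. By (2) there is an integer $L\ge2$ with $a_m\le L^{-\beta}a_{Lm}$ for all large $m$. Iteration and monotonicity give $a_m\le C(m/n)^\beta a_n$ for all $m\le n$. If $\sigma^p=n^{-1}\sum|u_i|^p$, then $N(x)/n\le1\wedge(\sigma/x)^p$. Since $p\beta>1$, integration gives (4). ∎

The next lemma uses Hoffmann-Jørgensen's stopping argument. Once the largest term is subtracted, a first moment controls a second moment.

**Lemma 2.3** *(One large term). Let $\zeta_i$ be i.i.d. integrable multipliers, independent of the data, and let $0<M\le\infty$. For $I\subset\{1,\ldots,n\}$ put*
$$N(I)=E_\zeta\Big(\Big\|a_n^{-1}\sum_{i\in I}\zeta_iZ_i\Big\|\wedge M\Big),$$
*and let $A=a_n^{-1}E\|\sum_{i\le n}\zeta_iZ_i\|$. Then $E\max_iN(\{i\})\le8A$, and $\Delta=N(\{1,\ldots,n\})-\max_iN(\{i\})$ satisfies $E\Delta^2\le512A^2$.*

**Proof** Let $N^*$ be the maximum of $N(I)$ over intervals $I$. Symmetrization and Lévy's inequality give $EN^*\le8A$. Note that $|N(I\cup J)-N(I)|\le N(J)$ for disjoint $I$ and $J$.

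Fix $x>0$. Let $\tau$ be the first $k$ such that some interval in $[1,k]$ has $N(I)>x$. If there is no such $k$, then $|\Delta|\le x$. Suppose that $\tau\le n$ and that no interval in $(\tau,n]$ has $N(I)>x$. Then $N(\{1,\ldots,n\})$ is within $2x$ of $N(\{\tau\})$, and $N(\{i\})\le x$ for $i\ne\tau$. Hence $|\Delta|\le2x$. By independence,
$$P(|\Delta|>2x)\le P(N^*>x)^2 .$$
Thus $E\Delta^2\le8\int_0^\infty xP(N^*>x)^2dx\le8(EN^*)^2$, by Markov's inequality. ∎

The last lemma will show that conditional expectations of Lipschitz statistics are nearly non-random. Its proof bounds a pairing with a gradient by a Rademacher average, in the spirit of Eldan (2018). For concentration of the conditional expectation of the supremum itself, see Maillard and Saumard (2026). Below, the $\epsilon_i$ are independent Rademacher variables.

**Lemma 2.4** *(Total influence). Let $\zeta_i$ be i.i.d. with mean zero and with a law $\lambda'$ on $[-L,L]$ that dominates $\eta>0$ times Lebesgue measure on $[-L,L]$. Let $h$ be 1-Lipschitz and let $z_1,\ldots,z_n\in\ell^\infty(\mathcal F)$. Put $H=Eh(\sum_j\zeta_jz_j)$ and $H_i=Eh(\sum_{j\ne i}\zeta_jz_j)$. Then*
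$$\sum_{i\le n}|H-H_i|\le\frac2\eta\,E\Big\|\sum_{i\le n}\epsilon_iz_i\Big\| .$$

**Proof** The function $\Psi(u)=h(\sum u_iz_i)$ on $\mathbb R^n$ is 1-Lipschitz for the seminorm $\|\sum u_iz_i\|$. Mollification preserves this property and approximates $\Psi$ uniformly. We may therefore suppose that $\Psi$ is smooth, and then
$$\sum_iv_i\,\partial_i\Psi(u)\le\Big\|\sum_iv_iz_i\Big\|\qquad(u,v\in\mathbb R^n).$$

Put $k(s)=P(\zeta_1>s)$ for $s>0$ and $k(s)=-P(\zeta_1<s)$ for $s<0$. Then $k(s)\,ds=w(s)\,\lambda'(ds)$, where $|w|\le1/\eta$ and $Ew(\zeta_1)=E\zeta_1=0$. The fundamental theorem of calculus in coordinate $i$ gives
$$H-H_i=E\,w(\zeta_i)\,\partial_i\Psi(\zeta).$$
If $\sigma_i$ is the sign of $H-H_i$, it follows that $\sum|H-H_i|\le E\|\sum\sigma_iw(\zeta_i)z_i\|$. Symmetrization and contraction finish the proof. ∎

## 3 The scaling group: an unconditional converse

Write $\mathbb R^*$ for the multiplicative group $\mathbb R\setminus\{0\}$. The *scaling group* of $(\mathcal F,P)$, relative to $\mathcal T$, is
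$$\mathcal G=\{\gamma\in\mathbb R^*:\ \gamma S_{n/\gamma^2}/a_n\approx S_n/a_n\}.$$
For a Donsker class, $\mathcal G=\mathbb R^*$.

**Lemma 3.1** *The set $\mathcal G$ is a closed subgroup of $\mathbb R^*$. If it is not contained in $\{-1,1\}$, then (2) holds.*

**Proof** For fixed $t$ the ratio $a_{tn}/a_n$ is bounded. A bounded number of summands is negligible because $a_n\to\infty$. Hence (1) shows that
$$\gamma S_{tn}/a_n\approx S_{\gamma^2tn}/a_n\qquad(\gamma\in\mathcal G,\ t>0). \tag{5}$$
This implies that $\mathcal G$ is closed under products and inverses.

Suppose $\gamma\in\mathcal G$ and $|\gamma|>1$. Given $K\ge1$, choose $j$ with $K<|\gamma|^j\le|\gamma|K$. Lemma 2.1 applies to the arrays with $\lfloor n\gamma^{-2j}\rfloor$ entries $\gamma^j$ and all other entries zero. This proves (2). By (2),
$$\limsup_na_n^{-1}E\|\beta' S_{n/\beta'^2}-\beta S_{n/\beta^2}\|\to0\qquad\text{as }\beta'\to\beta\ne0,$$
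so $\mathcal G$ is closed. If there is no such $\gamma$, then $\mathcal G\subset\{-1,1\}$, which is also closed. ∎

We now introduce the weights. Fix $c>0$, put $\xi_{ni}=(W_{ni}-1)/c$, and assume the following.

C1. The vector $(W_{n1},\ldots,W_{nn})$ is exchangeable, independent of the data, and has sum $n$.

C2. $\sup_nE|W_{n1}|^q<\infty$ for some $q>2$.

C3. The measures $n^{-1}\sum_i\delta_{\xi_{ni}}$ converge weakly in probability to a non-random law $\lambda$ with variance one.

C4. The law $\lambda$ is not $(\delta_{-1}+\delta_1)/2$.

The weights need not be nonnegative. By C1 and C2, $\lambda$ has mean zero. Let $\Gamma(\lambda)$ be the closed subgroup of $\mathbb R^*$ generated by $\operatorname{supp}\lambda\setminus\{0\}$. By C4, it is not contained in $\{-1,1\}$.

Efron's bootstrap, the Bayesian bootstrap and centered Gaussian multipliers all have $\Gamma(\lambda)=\mathbb R^*$. Subsampling a fixed fraction $t\ne1/2$ without replacement gives a law on the two points $b$ and $-1/b$, where $b=\sqrt{(1-t)/t}$. Its group is $\{\pm b^j:j\in\mathbb Z\}$.

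With $\mathbb P_n=n^{-1}\sum\delta_{X_i}$ and $\widehat{\mathbb P}^W_n=n^{-1}\sum W_{ni}\delta_{X_i}$, the bootstrap version of $Y_n$ is
$$\widehat Y_n=\frac{n}{c\,a_n}\big(\widehat{\mathbb P}^W_n-\mathbb P_n\big)=Y_n(\xi).$$

If $\widehat Y_n\approx Y_n$, a block of equal weights can itself be bootstrapped without changing the law. For $K\ge1$, let $Q_K\rho$ be the image of $\rho\otimes\lambda$ under the map sending $(v,s)$ to $vs$ if $|v|\le K$, and to $v$ otherwise.

**Lemma 3.2** *(Reweighting). Assume C1–C3 and $\widehat Y_n\approx Y_n$. Let $u$ be an array whose profile $\rho$ gives no mass to $\{-K,K\}$. Then there is an array $u'$ with profile $Q_K\rho$ such that $Y_n(u')\approx Y_n(u)$.*

**Proof** Let $u_n$ have length $Tn$, and put
$$e_n=\max_{m\le Tn}d\big(a_mY_m/a_n,\ a_m\widehat Y_m/a_n\big).$$
The $m$th term is at most $Td(Y_m,\widehat Y_m)$, and for fixed $m$ it tends to zero. Hence $e_n\to0$. Set $\eta_n=\sqrt{e_n}\vee n^{-1/2}$.

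Round each entry of $u_n$ lying in $[-K,K]$ toward zero, to a multiple of $\eta_n$. By the first part of Lemma 2.2, this changes the law by at most $2T\eta_n$ in the distance $d$. The rounded entries fall into at most $2K/\eta_n+1$ groups with a common value. Replace a group of $m$ entries equal to $v$ by $v(\xi_{m1},\ldots,\xi_{mm})$, using independent copies of the weights for different groups. Call the result $u_n'$.

Given $u_n$, the sums over the groups are independent of each other and of the sum over the remaining entries. By (1), the replacements change the law by at most $(2K/\eta_n+1)Ke_n\to0$.

The moment bound for $u'$ follows from C2. To find its profile, take $g\in BL_1(\mathbb R)$ and put $\bar g(v)=\int g(vs)\lambda(ds)$. By C3 there are numbers $\omega_m\to0$ such that
$$E\Big|\sum_{i\le m}g(v\xi_{mi})-m\bar g(v)\Big|\le m\omega_m\qquad(|v|\le K).$$
There are $o(n)$ groups, so these errors total $o(n)$. Since $\bar g$ is Lipschitz and $\rho\{-K,K\}=0$, we obtain $n^{-1}\sum_ig(u'_{ni})\to\int g\,dQ_K\rho$ in probability. ∎

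**Theorem 3.3** *(Unconditional theorem for the exchangeable bootstrap). Under C1–C4 the following are equivalent:*

*(a) $\Gamma(\lambda)\subset\mathcal G$.*

*(b) $\widehat Y_n\approx Y_n$.*

**Proof** We first record some consequences of (2). We then show that (a) implies (b), that (b) implies (2), and finally that (b) implies (a).

*Step 1: consequences of (2).* Fix $p\in(2,q)$. The empirical law of the entries of an array converges in the Wasserstein distance $\mathcal W_p$, in mean, because it converges weakly and has bounded expected $q$th moment.

Suppose two arrays have profiles that agree on $\mathbb R^*$. Pad them with zeros to the same length and sort their entries. This does not alter the laws of the weighted sums, so (4) gives $Y_n(u)\approx Y_n(u')$. We may therefore define a pseudometric on finite measures on $\mathbb R^*$ with finite $q$th moment by
$$D(\rho,\rho')=\limsup_nd\big(Y_n(u),Y_n(u')\big),$$
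where $u,u'$ are any arrays with these profiles. Mass at zero will be ignored.

Let $t>0$ and $\sigma(\mathbb R^*)\le t$. We can add $\sigma$ to a profile by appending $\lceil tn\rceil$ i.i.d. entries whose law on $\mathbb R^*$ is $\sigma/t$. Applying (4) at sample size $\lceil tn\rceil$, and then (2) or subadditivity, gives
$$D(\rho+\sigma,\rho)\le C(\sqrt t+t)\Big(\frac1t\int|v|^q\,d\sigma\Big)^{1/q}. \tag{6}$$

Next let $\lambda'$ be any law with finite $q$th moment. Arrange an independent sample from $\lambda'$ in the same order as $\xi_{n1},\ldots,\xi_{nn}$, breaking ties at random. By exchangeability the ranks are uniformly distributed, so the resulting $\zeta_1,\ldots,\zeta_n$ are i.i.d. with law $\lambda'$. By (4),
$$\limsup_nE\Big\|\widehat Y_n-a_n^{-1}\sum_{i\le n}\zeta_iZ_i\Big\|\le C\,\mathcal W_q(\lambda,\lambda'). \tag{7}$$

*Step 2: (a) implies (b).* Lemma 3.1 gives (2). Approximate $\lambda$ in $\mathcal W_q$ by a law $\lambda'$ whose restriction to $\mathbb R^*$ is a finite sum $\sum t_j\delta_{\gamma_j}$, with $\gamma_j\in\operatorname{supp}\lambda$. By (5) and (1), $D(\lambda',s\delta_1)=0$, where $s=\sum t_j\gamma_j^2$. As $\lambda'\to\lambda$ we have $s\to1$. Thus (6) and (7) give $D(\lambda,\delta_1)=0$, which is (b).

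*Step 3: (b) implies (2).* Let $s_1,s_2,\ldots$ be i.i.d. with the probability law $\pi(ds)=s^2\lambda(ds)$. Strict convexity of $x\log x$, together with C2 and C4, gives $0<E\log|s_1|<\infty$.

Let $\rho$ be a profile with $\int v^2d\rho=1$. Take an independent $R_0$ with law $v^2\rho(dv)$, and put
$$R_j=R_0s_1\cdots s_j,\qquad\tau=\min\{j\ge0:|R_j|>K\}.$$
Then $\tau<\infty$ almost surely. Induction on $k$ shows that
$$v^2\,Q_K^k\rho(dv)=P(R_{\tau\wedge k}\in dv). \tag{8}$$
We use only levels $K$ that are not atoms of any $|R_j|$. This excludes countably many levels, and allows Lemma 3.2 to be applied any finite number of times.

The walk $\log|R_j|$ is transient. Its expected number of visits to an interval of length one is therefore bounded, uniformly in the interval and the starting point. If $|R_0|\le K$, then
$$E\Big(\frac{|R_\tau|}K\Big)^{q-2}\le E|s_1|^{q-2}\sum_{j\ge0}E\Big[\Big(\frac{|R_j|}K\Big)^{q-2};\,|R_j|\le K\Big]\le C\sum_{l\ge0}e^{-l(q-2)}\le C. \tag{9}$$
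Jensen's inequality now gives $ER_\tau^{-2}\ge C^{-1}K^{-2}$.

Start from the array of $n$ ones, with $\rho=\delta_1$. By (8),
$$Q_K^k\delta_1\{|v|>K\}=E[R_\tau^{-2};\tau\le k]\to ER_\tau^{-2}\qquad(k\to\infty).$$
An excluded level $K$ can be replaced by one in $[K,2K]$. Lemmas 3.2 and 2.1 therefore yield (2), and Step 1 is available.

*Step 4: (b) implies (a).* Fix $\gamma\in\operatorname{supp}\lambda\setminus\{0\}$ and a small open interval $B$ around $\gamma$, bounded away from zero. We compare the two profiles $\delta_1$ and $\rho_B=\lambda|_B/\pi(B)$. The corresponding walks start at $1$ and from the law $\pi(\cdot\mid B)$. Let $\mu_K$ and $\mu_K'$ be the two laws of $R_\tau$, where $K$ is so large that both walks start in $[-K,K]$.

First we show that
$$D\big(\delta_1,v^{-2}\mu_K\big)=0,\qquad D\big(\rho_B,v^{-2}\mu_K'\big)=0. \tag{10}$$
For either initial profile $\rho$, Lemma 3.2 gives $D(\rho,Q_K^k\rho)=0$. By (8), we pass from $Q_K^k\rho$ to $v^{-2}P(R_\tau\in dv)$ by removing $v^{-2}P(R_k\in dv,\tau>k)$ and adding $v^{-2}P(R_\tau\in dv,\tau>k)$. These measures have masses at most $\rho(\mathbb R^*)$ and $1$. Their $q$th moments are at most $K^{q-2}P(\tau>k)$ and $E[|R_\tau|^{q-2};\tau>k]$. Both moments vanish as $k\to\infty$, so (6) proves (10).

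Next let $\varepsilon_K=\sup_A|\mu_K(A)-\mu_K'(A)|$. We show that $\varepsilon_K\to0$, by the standard coupling argument for the theorem of Choquet and Deny (1960). Run each walk, without stopping, for an independent Poisson($t$) number $N$ of steps. The position of the first walk is a product of $N_1$ factors from $\pi(\cdot\mid B)$ and an independent product of factors from outside $B$. Here $N_1$ is Poisson with mean $t\pi(B)$. The position of the second walk has the same description with $N_1+1$ in place of $N_1$.

For fixed $t$, we have $P(\tau\le N)\to0$ for both walks as $K\to\infty$. By the Markov property, $\limsup_K\varepsilon_K$ is at most the total variation distance between $N_1$ and $N_1+1$. That distance tends to zero as $t\to\infty$.

Now consider $\sigma=v^{-2}(\mu_K-\mu_K\wedge\mu_K')$. Its mass is at most $\varepsilon_KK^{-2}$, and by (9) its $q$th moment is at most $CK^{q-2}$. The same is true with the two walks interchanged. Thus (6) and (10) give
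$$D(\delta_1,\rho_B)\le C(\varepsilon_KK^{-2})^{1/2-1/q}K^{1-2/q}=C\varepsilon_K^{1/2-1/q}.$$
The powers of $K$ cancel because of the exact exponent $1/2$ in (2). Letting $K\to\infty$ gives $D(\delta_1,\rho_B)=0$.

Finally, shrink $B$ to $\gamma$. The mass of $\rho_B$ tends to $\gamma^{-2}$, so Lemma 2.2 and (6) give $D(\rho_B,\gamma^{-2}\delta_\gamma)\to0$. Hence $D(\delta_1,\gamma^{-2}\delta_\gamma)=0$, that is, $\gamma\in\mathcal G$. Since $\mathcal G$ is a closed group, (a) follows. ∎

## 4 Bootstrap theorems: consistency and size

Write $\widehat E$ for expectation over the weights. The theorem of Giné and Zinn (1990) concerns the convergence
$$\sup_h\big|\widehat Eh\big(\sqrt n(\widehat{\mathbb P}_n-\mathbb P_n)\big)-Eh(\mathbb G_P)\big|\to0\quad\text{in probability},$$
where $\widehat{\mathbb P}_n$ is Efron's bootstrap measure, $\mathbb G_P$ is a tight Brownian bridge, and $h$ ranges over the bounded Lipschitz unit ball. We replace the limit by the sampling law, and take the supremum outside the expectation over the data.

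We also consider tests. Since $h(Y_n)$ may have atoms or be asymptotically constant, we randomize it. Let $V,V'$ be standard exponential variables, independent of each other and of everything else. For $h\in\mathcal H$ and $s>0$, the bootstrap $p$-value of $h(Y_n)+sV$ is
$$p_n(h,s)=P\big(h(\widehat Y_n)+sV'>h(Y_n)+sV\ \big|\ X_1,\ldots,X_n,V\big).$$

**Theorem 4.1** *(Characterization of the exchangeable bootstrap). Let $\mathcal F$ be countable with $0<E\|Z_1\|<\infty$, let $\mathcal T$ be as in Section 2, and assume C1–C4. The following are equivalent:*

*(a) $\Gamma(\lambda)\subset\mathcal G$, and*
$$nP(\|Z_1\|>\varepsilon a_n)\to0\qquad\text{for every }\varepsilon>0. \tag{11}$$

*(b) $\sup_{h\in\mathcal H}E|\widehat Eh(\widehat Y_n)-Eh(Y_n)|\to0$.*

*(c) For some $\alpha\in(0,1)$ and every $s>0$, $\ \sup_{h\in\mathcal H}|P(p_n(h,s)\le\alpha)-\alpha|\to0$.*

*In this case (c) holds for every $\alpha\in(0,1)$.*

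From now on, *consistent* means (b). Condition (11) is automatic when $E\|Z_1\|^2<\infty$.

**Proof** *(a) implies (b).* By Theorem 3.3, it suffices to show that $\widehat Eh(\widehat Y_n)$ is close in $L_1$ to a constant, uniformly in $h$. Lemma 3.1 gives (2), so (7) applies.

By truncating $\lambda$, recentering it, and mixing in a little of a uniform law, we find laws $\lambda'$ as in Lemma 2.4 that are arbitrarily close to $\lambda$ in $\mathcal W_q$. By (7), we need only treat i.i.d. multipliers $\zeta_i$ with one fixed law of this kind.

Put $z_i=a_n^{-1}Z_i1\{\|Z_i\|\le\varepsilon a_n\}$. By (11), with probability tending to one no term is changed by this truncation. In the notation of Lemma 2.4, $|H-H_i|\le L\varepsilon$, and $H_i$ does not depend on $X_i$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}H\le E\sum_i(H-H_i)^2\le\frac{2L\varepsilon}\eta E\Big\|\sum_i\epsilon_iz_i\Big\|\le\frac{4L\varepsilon}\eta .$$
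This bound is uniform in $h$, and $\varepsilon$ is arbitrary.

*(b) implies (c), for every $\alpha$.* Put $\psi(x)=1\wedge e^{-x/s}$ and
$$\widehat F(y)=\widehat E\psi\big(y-h(\widehat Y_n)\big),\qquad F(y)=E\psi\big(y-h(Y_n)\big).$$
By (b), $E|\widehat F(y)-F(y)|\to0$ for each $y$, uniformly in $h$. Both functions are $1/s$-Lipschitz, equal one for $y\le0$, and are at most $e^{-(y-1)/s}$. Hence $E\sup_y|\widehat F(y)-F(y)|\to0$, uniformly in $h$. Now $p_n(h,s)=\widehat F(h(Y_n)+sV)$, while $F(h(Y_n)+sV)$ is exactly uniform on $(0,1)$.

*(c) implies (a).* Choose $s$ with $e^{-1/s}>\alpha$. For $y\ge1$ we have $\widehat F(y)=e^{-y/s}\widehat Ee^{h(\widehat Y_n)/s}$, and $\widehat F(1)>\alpha$. Integrating over $V$ gives
$$P(p_n(h,s)\le\alpha)=\alpha\,E\,\frac{e^{h(Y_n)/s}}{\widehat Ee^{h(\widehat Y_n)/s}}.$$
If $h\in\mathcal H$ and $0<t\le1/s$, then $s\log(1+th)\in\mathcal H$. Writing $H=\widehat Eh(\widehat Y_n)$, we conclude from (c) that
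$$\sup_{h\in\mathcal H}\Big|E\,\frac{h(Y_n)-H}{1+tH}\Big|\to0\qquad(0<t\le1/s).$$
We have $|(1+tH)^{-1}-1+tH|\le t^2$. Letting $t\downarrow0$ after $n\to\infty$ gives, successively,
$$\sup_h|E(h(Y_n)-H)|\to0,\qquad\sup_h|E\,H(h(Y_n)-H)|\to0. \tag{12}$$
The first relation says that $\widehat Y_n\approx Y_n$. By Theorem 3.3, $\Gamma(\lambda)\subset\mathcal G$, and (2) holds.

It remains to prove (11). Let $\zeta_i$ be i.i.d. with law $\lambda$. Fix $M\ge1$ and put
$$U=\|Y_n\|\wedge M,\qquad \widehat U=E_\zeta\Big(\Big\|a_n^{-1}\sum_{i\le n}\zeta_iZ_i\Big\|\wedge M\Big).$$
By (7) and the second relation in (12), $E\,\widehat U(U-\widehat U)\to0$.

Let $J_n=\max_{i\le n}\|Z_i\|/a_n$ and $\kappa(r)=E(|\zeta_1|r\wedge M)$. Apply Lemma 2.3 once with constant multipliers and once with the $\zeta_i$, using (4). It shows that $EJ_n\le8$, and that $U-J_n\wedge M$ and $\widehat U-\kappa(J_n)$ are bounded in $L_2$, uniformly in $n$ and $M$.

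By C4, $b=E|\zeta_1|<1$. We have $\kappa(r)\le(br)\wedge M$ for all $r$, and $\kappa(r)\ge rE(|\zeta_1|\wedge1)$ for $r\le M$. Hence
$$\kappa(r)\big(r\wedge M-\kappa(r)\big)\ge c_0r^2\,1\{r<M\},\qquad c_0=(1-b)E(|\zeta_1|\wedge1)>0.$$
The Cauchy–Schwarz inequality now yields
$$E\,\widehat U(U-\widehat U)\ge c_0E[J_n^2;J_n<M]-C\Big(1+\sqrt{E(J_n\wedge M)^2}\Big). \tag{13}$$

From any subsequence choose a further one along which $J_n$ and $\|Y_n\|$ converge in law, say to $J$ and $J'$. Put $f(M)=E(J\wedge M)^2$ and $g(M)=E[J^2;J<M]$. By (13),
$$g(M)\le C\big(1+\sqrt{f(M)}\big)\qquad(M\ge1).$$
Also $Mf'(M)=2(f(M)-g(M))$ almost everywhere. If $f$ were unbounded, we would have $Mf'(M)/f(M)\to2$, contradicting $f(M)\le8M$. So $EJ^2<\infty$. The $L_2$ bound on $U-J_n\wedge M$ then gives $EJ'^2<\infty$.

Choose $\gamma\in\mathcal G$ with $|\gamma|>1$, and let $K=|\gamma|^j$. Along our subsequence, $K\|S_{n/K^2}\|/a_n$ also converges in law to $J'$. By Lévy's inequality,
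$$\limsup P\Big(\max_{i\le n/K^2}\|\tilde Z_i\|>2\varepsilon a_n\Big)\le4P(J'\ge\varepsilon K).$$
For large $j$ the right side is less than $1/2$, and so
$$\limsup nP(\|\tilde Z_1\|>2\varepsilon a_n)\le8K^2P(J'\ge\varepsilon K).$$
This tends to zero as $j\to\infty$. For large $n$, $P(\|Z_1\|>3\varepsilon a_n)\le2P(\|\tilde Z_1\|>2\varepsilon a_n)$. Since the original subsequence was arbitrary, (11) follows. ∎

**Corollary 4.2** *(Efron's bootstrap). For $\mathcal F$ and $\mathcal T$ as in Theorem 4.1, the following are equivalent:*

*(a) Condition (11) holds, $Y_n\approx-Y_n$, and $S_{tn}/(\sqrt t\,a_n)\approx Y_n$ for $t=2$ and $t=3$.*

*(b) Efron's bootstrap is consistent.*

*(c) Every bootstrap satisfying C1–C4 is consistent.*

**Proof** The numbers $-1$, $2^{-1/2}$ and $3^{-1/2}$ generate a dense subgroup of $\mathbb R^*$. So do the nonzero support points of the centered Poisson(1) law. By Lemma 3.1 and Theorem 4.1, each statement says that (11) holds and $\mathcal G=\mathbb R^*$. ∎

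Condition C4 cannot be dropped from Theorem 4.1, because tests based on random signs do not need (11).

**Proposition 4.3** *(Random signs). Let $\mathcal T$ be the full family, let $c=1$, and let $W_{ni}=1+\epsilon_i-n^{-1}\sum_j\epsilon_j$. Then (c) of Theorem 4.1 holds if and only if $-1\in\mathcal G$.*

**Proof** The derivation of (12) did not use C4. So (c) gives $Y_n\approx\widehat Y_n$, and $\widehat Y_n$ is symmetric.

Conversely, suppose $-1\in\mathcal G$. The centering of the signs is negligible in $L_1$, and we omit it. The moment $Ep_n(h,s)^k$ is the probability that $h(Y_n)+sV$ is smaller than each of $k$ conditionally independent bootstrap replicates. It is the expectation of a bounded Lipschitz function of $Y_n$ and $k$ copies of $\widehat Y_n$, with constants depending only on $k$ and $s$.

Given the signs, group the observations by their $2^k$ sign patterns. Reversing the sum over one group changes the expectation by at most a constant times $\max_{m\le n}d(S_m/a_n,-S_m/a_n)$, which tends to zero. We may therefore give each group an independent random sign.

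After this change, the observations are assigned uniformly to the antipodal pairs in $\{-1,1\}^{k+1}$, and one member of each pair is chosen at random. The $k+1$ processes are thus exchangeable. Hence $Ep_n(h,s)^k\to1/(k+1)$, uniformly in $h$, and the method of moments gives (c). ∎

For instance, take a single function with a symmetric stable law of index in $(1,2)$. Then $-1\in\mathcal G$, but (11) fails.

## 5 Non-Donsker classes: examples

In this section $\mathcal T$ is the full family. Let $N_t$ be an independent Poisson($t$) variable, and put $\Pi_t=\sum_{i\le N_t}\delta_{X_i}-tP$. Then
$$S_{N_t}(f)=\Pi_t(f-Pf),\qquad a_n\le2E\|S_{N_n}\|,\qquad E\|S_{N_t}-S_t\|=Ea_{|N_t-\lfloor t\rfloor|}. \tag{14}$$

**Theorem 5.1** *(Realization of scaling groups). Let $\Gamma$ be a closed subgroup of $\mathbb R^*$ not contained in $\{-1,1\}$. There are $P$ and a countable, uniformly bounded, $P$-pregaussian class $\mathcal F$ which is not $P$-Donsker, and for which $a_n\asymp\sqrt n$ and $\mathcal G=\Gamma$.*

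**Proof** Let $\mu$ be a Haar measure on $\Gamma$. The sets $\{x\le\log|s|\le x+1\}$ have uniformly bounded $\mu$-measure. For $j\ge1$ put
$$L_j=2^jL_0,\qquad k_j=\lceil e^{3L_j}\rceil,\qquad w_j(s)=\big(1-\big|2L_j^{-1}\log|s|-5\big|\big)_+ .$$
Thus $w_j$ vanishes unless $2L_j<\log|s|<3L_j$.

Block $j$ of the sample space consists of the triples $(j,l,s)$ with label $l\in\{1,\ldots,k_j^4\}$, mark $s\in\Gamma$, and $w_j(s)>0$. Define
$$P(j,l,ds)=k_j^{-3}w_j(s)s^{-2}\mu(ds).$$
Block $j$ has mass at most $Ce^{-L_j}$. Choose $L_0\ge1$ so large that these masses sum to at most one, and put the remaining mass on one extra point.

For a set $A$ of at most $k_j$ labels, let $f_{j,A}(j,l,s)=(s/k_j)1\{l\in A\}$, and let $f_{j,A}$ vanish off block $j$. These functions form $\mathcal F_j$. The class $\mathcal F=\bigcup_j\mathcal F_j$ is countable and bounded by one.

*Size of a block.* Write $k=k_j$. Consider a compensated Poisson process $\Pi$ with intensity $tk^{-3}w(s)s^{-2}\mu(ds)$ at each of the $k^4$ labels. Here $0\le w\le1$, and $w$ vanishes unless $\log|s|$ lies in some interval of length $L_j$. Let $y_l$ be the integral of $s/k$ at label $l$, and put $\|\Pi\|_j=\max_{|A|\le k}|\sum_{l\in A}y_l|$.

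Split the marks at a level $x$. For the part with $|s|>x$, use $\|\Pi\|_j\le\sum|y_l|$, which has mean at most $Ct/x$. For the part with $|s|\le x$, use $\|\Pi\|_j^4\le k^3\sum y_l^4$. For this part, the second and fourth cumulants of $y_l$ are at most $CtL_jk^{-5}$ and $Ctx^2k^{-7}$. Consequently
$$E\|\Pi\|_j\le C\big(t/x+(tx^2)^{1/4}+2^{-j}\sqrt t\big). \tag{15}$$
The first term may be omitted if $w$ vanishes on $\{|s|>x\}$, and the second if $w$ vanishes on $\{|s|\le x\}$. Taking $w=w_j$ and $x=\sqrt t$, $e^{3L_j}$ or $e^{2L_j}$ gives
$$\frac{E\|\Pi_t\|_j}{\sqrt t}\le C\min\Big\{1,\ \big(e^{3L_j}/\sqrt t\big)^{1/2},\ \sqrt t\,e^{-2L_j}\Big\}+C2^{-j}. \tag{16}$$

The intervals $[2L_j,3L_j]$ are at least one apart, so the sum of (16) over $j$ is bounded in $t$. By (14), $a_n\asymp\sqrt n$ and $E\|S_{N_t}-S_t\|=o(\sqrt t)$. Letting $t\to\infty$ in (16) shows that the $P$-Brownian motion has expected norm at most $C2^{-j}$ on the finite class $\mathcal F_j$. Hence it is tight on $\mathcal F$, and $\mathcal F$ is pregaussian.

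*The inclusion $\Gamma\subset\mathcal G$.* Fix $\gamma\in\Gamma$ and a large $J$. Split $\Pi_t=\Pi_t'+\Pi_t''$, where $\Pi''_t$ is the part on the blocks $j>J$. Then
$$S_{N_t}(f)=\Pi_t'(f-Pf)+\Pi_t''(f)-\Pi_t''(1)Pf .$$
The first two terms are independent. The third, divided by $\sqrt t$, has expected norm tending to zero as $J\to\infty$, uniformly in $t$. The first lies in a fixed finite-dimensional space. By the central limit theorem, it and $\gamma$ times its version at time $t/\gamma^2$ have the same Gaussian limit after division by $\sqrt t$.

For the second term we use the invariance of $\mu$. On $\mathcal F_j$, the process $\gamma\Pi''_{t/\gamma^2}$ has the form considered in (15), with time $t$ and $w(s)=w_j(s/\gamma)$. Moreover
$$|w_j(s/\gamma)-w_j(s)|\le\eta_j:=2\big|\log|\gamma|\big|/L_j.$$
Couple it with $\Pi_t''$ through the common part of the two intensities. Each remainder has the form considered in (15) with time $\eta_jt$, and so has expected norm at most $C\sqrt{\eta_jt}$. Since $\sum_j\sqrt{\eta_j}<\infty$, letting $t\to\infty$ and then $J\to\infty$ proves that $\gamma\in\mathcal G$.

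*The inclusion $\mathcal G\subset\Gamma$.* Choose $t_j$ with $\sqrt{t_j}\in\Gamma$ and $\log\sqrt{t_j}=5L_j/2+O(1)$. For $b>0$ consider the 1-Lipschitz statistics
$$\phi^\pm_{j,b}(x)=\max_{|A|\le k_j}\big(\pm x(f_{j,A})-b|A|/k_j\big).$$
Fix any $\gamma\in\mathbb R^*$. Let $\mu_\gamma$ be the image of $\mu$ under multiplication by $\gamma$, and put $\nu_\gamma(dv)=v^{-2}\mu_\gamma(dv)$. At time $t_j/\gamma^2$, the rescaled marks $v=\gamma s/\sqrt{t_j}$ in block $j$ form a Poisson process with intensity
$$k_j\,w_j(v\sqrt{t_j}/\gamma)\,\nu_\gamma(dv).$$
The factor $w_j(v\sqrt{t_j}/\gamma)$ is at most one and tends to one pointwise.

The expected number of points in the block is $O(e^{4L_j})$, and there are at least $e^{12L_j}$ labels. So all labels are distinct with probability tending to one. The compensator contributes $O(\sqrt{t_j}\,k_j^{-3})=o(1)$ to the normalized process on $\mathcal F_j$. If $\nu_\gamma\{|v|>b\}<1$, the constraint $|A|\le k_j$ is inactive with probability tending to one. The law of large numbers then gives
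$$\phi^\pm_{j,b}\big(\gamma\Pi_{t_j/\gamma^2}/\sqrt{t_j}\big)\to\int(\pm v-b)_+\,\nu_\gamma(dv)\quad\text{in probability}. \tag{17}$$
By (14), and because $\sup_{f\in\mathcal F_j}|Pf|\to0$, the same holds with $S$ in place of $\Pi$.

If $\gamma\in\mathcal G$, the limits in (17) for $\gamma$ and for $1$ agree, for both signs and all large $b$. Then $\nu_\gamma=\nu_1$ outside a bounded interval. These measures are carried by $\gamma\Gamma$ and $\Gamma$, so $\gamma\in\Gamma$.

Finally, $0\in\mathcal F$ and $\sup_{f\in\mathcal F_j}Pf^2\to0$. Yet the limit in (17) is positive for $\gamma=1$ and the plus sign. Asymptotic equicontinuity fails, so $\mathcal F$ is not Donsker. ∎

Taking $\Gamma=\mathbb R^*$ gives a non-Donsker class for which every bootstrap satisfying C1–C4 is consistent at the usual rate $\sqrt n$. The other groups give a complete comparison of weights.

**Corollary 5.2** *(Comparison of bootstraps). Let two bootstraps satisfy C1–C4, with limit laws $\lambda$ and $\lambda'$. The following are equivalent:*

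*(a) $\Gamma(\lambda')\subset\Gamma(\lambda)$.*

*(b) For every $(\mathcal F,P)$ as in Section 2, consistency of the first bootstrap implies consistency of the second.*

**Proof** Theorem 4.1 shows that (a) implies (b). For the converse, apply Theorem 4.1 to the class of Theorem 5.1 with $\Gamma=\Gamma(\lambda)$. ∎

Subsampling one fifth has the group $\{\pm2^j\}$, and subsampling one tenth has the group $\{\pm3^j\}$. Each is therefore consistent for a class on which the other fails. If both are consistent for the same class, then so is Efron's bootstrap.

We close with a classical class. Let $P$ be uniform on $[0,1]^r$. Let $\mathcal F$ be a countable uniformly dense set of the 1-Lipschitz functions vanishing at the origin, so that $\|\mathbb P_n-P\|$ is the Kantorovich distance. Then $a_n$ has order $\sqrt n$ for $r=1$, $\sqrt{n\log n}$ for $r=2$, and $n^{1-1/r}$ for $r\ge3$; see Dudley (1969) and Ajtai, Komlós and Tusnády (1984). The class is Donsker exactly when $r=1$.

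**Proposition 5.3** *(The Kantorovich class). For this class, a bootstrap satisfying C1–C4 is consistent, on the scale $a_n$, if and only if $r\le2$.*

**Proof** The class is bounded, so (11) holds. For $r=1$ we have $\mathcal G=\mathbb R^*$.

The Efron–Stein inequality gives $\operatorname{Var}\|S_n\|\le nE\|Z_1\|^2$, so the variables $\|Y_n\|$ are uniformly integrable. If $\mathcal G$ contains $\gamma$ with $|\gamma|>1$, it follows that $|\gamma|a_{n/\gamma^2}/a_n\to1$. Then $a_n=n^{1/2+o(1)}$, which rules out $r\ge3$.

Let $r=2$ and $\gamma\in\mathbb R^*$. By (14), it suffices to couple $\Pi_n$ and $\gamma\Pi_{n/\gamma^2}$ with expected error $o(\sqrt{n\log n})$. Divide the square into $m=4^l\asymp n/\log^4n$ dyadic cells, and move all mass in each cell to its lower left corner. Applying the two-dimensional upper bound within each cell shows that the expected cost is
$$O\Big(m\cdot m^{-1/2}\sqrt{(n/m)\log(n/m)}\Big)=O\big(\sqrt{n\log\log n}\big).$$

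For either process, the corner masses are i.i.d. multiples of centered Poisson variables, with variance $n/m$. Skorokhod embedding couples each with a normal variable of that variance, with mean square error $O(\sqrt{n/m})$. We can thus couple the two sets of masses so that their differences are independent and centered, with standard deviation $\sigma=O(\log n)$.

Write the value of $f$ at a corner as the sum of its increments along the corners of the nested dyadic cells. This bounds the expected norm of the difference by
$$C\sum_{i\le l}2^{-i}\,4^i\,\sigma\sqrt{m/4^i}=C\sigma l\sqrt m=O(\sqrt n).$$
Hence $\mathcal G=\mathbb R^*$, and Theorem 4.1 applies. ∎
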